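\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\sgn}{sgn}

\title{Backpropagation in Wide Spiking Networks with Temporal Coding: Learning by Spike Deletion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spiking networks with temporal coding can be trained using exact derivatives of their spike times. These derivatives say how spikes move, but not when they appear or disappear, and it has remained unclear what such training does to a discontinuous loss. We determine its infinite-width limit for a hidden layer of single-spike leaky integrate-and-fire neurons, including those with alpha synaptic function. To leading order, the movement of spikes plays no part. Training acts only by deleting spikes that barely reach the threshold, and the deleted fraction grows as the $2/3$ power of the accumulated error. There is no tangent kernel: each training example follows its own scalar equation. We deduce that a network deciding before the synaptic peak fits arbitrary binary labels in spite of the discontinuities. We also deduce that the outputs on unseen inputs do not change, which for suitable clipping levels remains true with almost $m^{1/4}$ examples at width $m$. Finally, for brief stimuli and a voltage readout, we find a sharp transition at twice the synaptic rise time. With an earlier readout the training loss tends to zero. With a later one, gradient descent comes to misclassify every training example, however small the learning rate.
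\end{abstract}

\section{Introduction}

A neuron that fires only once can still transmit a real number, namely the moment at which it fires. This moment is locally a smooth function of the synaptic weights, so networks that use such a code can be trained with backpropagation. The idea goes back to SpikeProp~\cite{Bohte}. It was developed for non-leaky neurons by Mostafa~\cite{Mostafa}, for the alpha synaptic function by Com\c{s}a et al.~\cite{Comsa}, and for leaky integrate-and-fire neurons more generally in~\cite{Goltz,Wunderlich}.

Com\c{s}a et al.\ proved that their networks are universal approximators, and identified two obstacles to training them. The loss jumps when a spike disappears, which they regarded as the principal difficulty of the model. Moreover, the derivative of a spike time diverges when the membrane potential only just reaches the threshold, so it has to be clipped. Their experiments succeeded nonetheless. Other experiments have not. Nowotny et al.~\cite{Nowotny} found that exact gradients can silence the most useful hidden neurons. They repaired this by redesigning the loss, and asked for a principled way of doing so. Wenig et al.~\cite{Wenig} found that many steps predicted to lower the loss fail to lower it.

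Existing theory mostly avoids these events. One can choose neurons whose spike times are continuous~\cite{Klos,Neuman}, work inside regions where the causal structure is fixed~\cite{Dold}, or replace gradient descent by convex optimisation~\cite{Udupi}. For conventional networks, the neural tangent kernel~\cite{Jacot} describes training at large width and yields global convergence~\cite{Du}. The work closest to ours is that of Eilers et al.~\cite{Eilers}, who extended this kernel to surrogate gradients. They also showed that, when a sigmoid is sharpened into a step after the wide limit has been taken, the kernel diverges on its diagonal and kernel regression only memorises. In that argument the chain rule accounts for the whole change of the output. For spike times it does not. To our knowledge, neither a wide limit nor a convergence theorem is known for spike-time backpropagation with hidden spikes that can disappear.

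Here we obtain both. The two obstacles turn out to be, together, the mechanism of learning. The divergent derivative concentrates the update on neurons that are about to fall silent, and the jumps of these neurons outweigh all shifts in timing. We first prove this for arbitrary bounded error signals (Theorem~\ref{t:only}) and compute which spikes are deleted (Theorem~\ref{t:law}). We then prove convergence for a first-spike classifier with the loss of~\cite{Comsa} (Theorem~\ref{t:first}). For linear readouts we solve the limiting dynamics, and give an explicit integral whose sign decides whether training helps or harms (Theorem~\ref{t:ode}). Lastly, we let the training set grow polynomially with the width (Theorem~\ref{t:many}).

The square-root singularity at a tangential contact is familiar from impact oscillators, where it is called grazing~\cite{Nordmark}. Counting the neurons that start near a switching boundary is a standard device for ReLU networks~\cite{Du}. There the count bounds an error term, whereas here it gives the main term.

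\section{Methods}

\subsection{Temporal coding}

A \emph{pattern} $x\in[0,\infty]^d$ assigns a spike time $x(l)$ to each of $d$ channels, with $\infty$ meaning silence. A synchronisation pulse is a channel with the same time in all patterns. We write $s_1<s_2<\dots$ for the distinct finite times of $x$, followed by $\infty$. We assume that $s_2-s_1$ is smaller than the rise time $\rho$ defined below.

The \emph{onset} of $x$ consists of the channels that fire at $s_1$ or $s_2$, together with their times. We fix $n$ training patterns $x_i$ with labels $y_i=\pm1$, and assume that no two onsets are translates of one another in time. A \emph{test pattern} is one whose onset is not a translate of any training onset. Independent samples from a density on $[0,X]^d$, with $X<\rho$ and $d\ge2$, meet these conditions almost surely.

\subsection{Alpha activation function}

Let $\gamma\ge1$ and let $\tilde\alpha$ be the solution on $\mathbb R$ of
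\begin{equation}\label{e:lif}
z''+2\gamma z'+z=0
\end{equation}
with $z(0)=0$ and $z'(0)=1$. The synaptic function is $\alpha(t)=\tilde\alpha(t)$ for $t\ge0$, and zero otherwise. The case $\gamma=1$ is the alpha function $te^{-t}$. Up to a choice of units, $\gamma>1$ covers every other pair of membrane and synaptic time constants. The function $\tilde\alpha$ increases up to a time $\rho$ and then decreases to zero. It is concave on $[0,\rho]$, and $|\alpha'|\le1$. For the alpha function, $\rho=1$.

A neuron with weights $w\in\mathbb R^d$ has potential
\[
V(t)=\langle w,a_x(t)\rangle,\qquad a_x(t)=\big(\alpha(t-x(l))\big)_{l\le d}.
\]
It fires at the first time $T=T(w,x)$ at which $V$ reaches the threshold $\theta>0$, and $T=\infty$ if there is none. Thus $T\le t$ exactly when $M_t(w):=\max_{[0,t]}V\ge\theta$.

The hidden layer has $m$ neurons. Their initial weights are independent samples from a fixed non-degenerate Gaussian with any mean. Independently, neuron $j$ receives a uniform sign $v_j$, which is its initial outgoing weight. All limits are taken as $m\to\infty$ with $d$ fixed.

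\subsection{Error backpropagation}

Let $S\ge0$ be the left derivative of $V$ at $T$. Wherever $T$ is smooth, $\nabla_wT=-a_x(T)/S$. We clip this derivative by bounding the slope from below (compare~\cite{Booij,Comsa}). Step $\nu$ of training is then
\begin{equation}\label{e:update}
w_{j,\nu+1}=w_{j,\nu}+\sum_{i=1}^n e_{ij\nu}\,\frac{a_{x_i}(T)}{\max(S,1/C)}.
\end{equation}
Here $T$ and $S$ refer to neuron $j$ on pattern $x_i$, and terms with $T=\infty$ are omitted. The \emph{error} $e_{ij\nu}$ is the learning rate times the derivative of the loss with respect to $T$. We let $C=C_m\to\infty$, at any rate, so that the derivatives become exact.

\subsection{Hyperparameters}

Let $\delta\to0$ with $m\delta\to\infty$. This is the fraction of hidden neurons that must change in order to affect the output. For the usual output scaling, $\delta=m^{-1/2}$. Put
\[
\Gamma(u)=\int_0^u\max\big(\sqrt{2\theta z},\,1/C\big)\,dz,\qquad \eps=\Gamma(\delta).
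\]
We will see that $\Gamma(u)$ measures the error needed to remove a peak lying $u$ above the threshold. We have $\eps\asymp\delta\max(\sqrt\delta,1/C)=o(\delta)$, and
\begin{equation}\label{e:gamma}
\delta/C\le\eps\le\delta\,\Gamma'(\delta)\le\tfrac32\eps,\qquad
z\,\Gamma(u)\le\Gamma(zu)\le z^{3/2}\,\Gamma(u)\quad(z\ge1).
\end{equation}

Fix any $R\ge1$. A run of~\eqref{e:update} is \emph{admissible} if there are numbers $\lambda_{i\nu}\ge0$ with
\[
|e_{ij\nu}|\le2\lambda_{i\nu},\qquad \lambda_{i\nu}\le\delta/C^2,\qquad \sum_\nu\lambda_{i\nu}\le R\eps .
\]
The errors are otherwise arbitrary and may depend on the initialisation. The loss, the batches and the downstream circuit are left unspecified.

Binary classifiers produce errors with more structure. Fix $0<p\le t_0$ and a continuous function $\varphi$ on $[0,t_0]$ with finitely many zeros. An admissible run is \emph{coherent} if
\[
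e_{ij\nu}=(1+o(1))\,y_iv_j\lambda_{i\nu}\,\varphi_{i\nu}(T),
\]
with the $o(1)$ bounded by a fixed null sequence. The profiles $\varphi_{i\nu}$ take values in $[-1,1]$, vanish from $t_0$ onwards, and satisfy $\varphi_{i\nu}\varphi\ge0$. On $[0,p)$ they have a fixed Lipschitz constant and satisfy $|\varphi_{i\nu}|\ge|\varphi|$. The accumulated error is $E_{i\nu}=\sum_{\nu'<\nu}\lambda_{i\nu'}\varphi_{i\nu'}$.

\subsection{Grazing spikes}

Let $\mathcal S_{x,t}$ be the set of unit weight vectors $\omega$ for which $M_t(\omega)$ is positive and is attained at a time $q(\omega)<t$ that is not an input time. By Lemma~\ref{l:distinct}, this time is unique for almost every such $\omega$. Let $\Psi(w)$ be $|w|^d$ times the initial density of the weights. Using polar coordinates, we define the \emph{grazing measure} of a set $J$ of times by
\begin{align}
\mu_{x,t}(J)&=\lim_{h\downarrow0}\frac1h\Pr\big(w/|w|\in\mathcal S_{x,t},\ q\in J,\ \theta\le M_t(w)\le\theta+h\big)\notag\\
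&=\frac1\theta\int_{\mathcal S_{x,t}}\one\{q(\omega)\in J\}\,\Psi\Big(\frac{\theta\omega}{M_t(\omega)}\Big)\,d\omega.\label{e:mu}
\end{align}
It counts the neurons whose only crossing before $t$ is a barely successful one.

\section{Results}

We say that a quantity \emph{vanishes uniformly} if, for all runs and steps at once, it is bounded by a function of the initialisation whose expectation tends to zero. In Theorems~\ref{t:only} and~\ref{t:law} these expectations are also bounded independently of $t$, so the conclusions can be integrated over $t$. All proofs are in Appendix~\ref{s:proofs}.

\subsection{Spike deletion}

Let $N^+_{x,\nu}(t)$ be the number of hidden neurons that fire by time $t$ on $x$ at step $\nu$ but did not do so initially, divided by $m\delta$. Define $N^-_{x,\nu}(t)$ likewise for the opposite change. Both include spikes that merely move across $t$.

\begin{theorem}\label{t:only}
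Fix $t$ and consider all admissible runs.
\begin{itemize}
\item[(a)] On a test pattern, $N^+_{x,\nu}(t)$ and $N^-_{x,\nu}(t)$ vanish uniformly.
\item[(b)] On a training pattern, $N^+_{x,\nu}(t)$ vanishes uniformly. So does $N^-_{x,\nu}(t)$, once we omit the neurons whose initial weights satisfy
\begin{equation}\label{e:graze}
w/|w|\in\mathcal S_{x,t},\qquad\theta\le M_t(w)\le\theta+K\delta .
\end{equation}
Here $K$ is a constant, and the expected number of these neurons is $O(m\delta)$.
\end{itemize}
\end{theorem}

What remains can be computed. The next layer sees the hidden spikes through
\[
F_{x,\nu}(t)=\frac1{m\delta}\sum_jv_j\big(\one\{T(w_{j,\nu},x)\le t\}-\one\{T(w_{j,0},x)\le t\}\big).
\]

\begin{theorem}\label{t:law}
Consider all coherent runs, and put
\[
D_{i\nu}(t)=\frac1{2\delta}\int\sgn\varphi(q)\;\Gamma^{-1}\big(|a_{x_i}(q)|^2\,|E_{i\nu}(q)|\big)\,\mu_{x_i,t}(dq).
\]
For each $i$ and $t<p$, the weighted discrepancy
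\[
\frac1\eps\sum_\nu\lambda_{i\nu}\,\big|y_iF_{x_i,\nu}(t)-D_{i\nu}(t)\big|
\]
vanishes uniformly. If $\varphi\ge0$, the negative part of $y_iF_{x_i,\nu}(t)$ vanishes uniformly for each $t\le t_0$.
\end{theorem}

The average over steps is there because other examples can briefly revive a deleted spike. Locally uniformly in $z\ge0$,
\begin{equation}\label{e:beta}
\frac{\Gamma^{-1}(\eps z)}{\delta}\to z^\beta,\qquad
\beta=\begin{cases}2/3&\text{if }C\sqrt\delta\to\infty,\\ 1&\text{if }C\sqrt\delta\to0.\end{cases}
\end{equation}
The first case is that of effectively unclipped derivatives. Informally, a peak at height $u$ above the threshold is crossed with slope $\sqrt{2\theta u}$. It therefore sinks at a speed proportional to $u^{-1/2}$ and is lost after an error of order $u^{3/2}$. An error $\eps$ thus deletes a fraction of order $\eps^{2/3}$ of the spikes, while moving a typical spike by only $O(\eps)$.

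Neither theorem depends on how the output is scaled. From now on we take $\delta=m^{-1/2}$ and train both layers with one learning rate $\eta$, as in~\cite{Jacot}.

\subsection{First-spike classification}

Take two output neurons with threshold $\Theta$ and potentials
\[
U_\pm(t)=v_{\rm p}\,\alpha(t-p)\pm m^{-1/2}\sum_jv_j^\pm\,\alpha(t-T_j),\qquad v_j^\pm=v_j\text{ initially}.
\]
The first term is a fixed synchronisation pulse. We assume $s_2(x_i)<p<t_0<\rho$ for all $i$, and $v_{\rm p}\alpha(t_0-p)>\Theta$. Let $o_\pm$ be the output spike times. An output that has not fired before $t_0$ is assigned the time $t_0$ and passes no gradient.

We follow the procedure used for the Boolean tasks in~\cite{Comsa}, but with plain gradient steps. The examples are presented cyclically. Whenever the correct output fails to fire strictly first, the weights $w_j$ and $v_j^\pm$ take one step on the cross-entropy $\log(1+e^{o_y-o_{-y}})$, with all slopes bounded below by $1/C$.

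Let $\Omega$ be the event that no untrained output potential exceeds $\Theta/2$ before the pulse on any training pattern. Its probability is at least $1-4np^2/\Theta^2$.

\begin{theorem}\label{t:first}
Let $0<\eta\le C^{-3}/2$ and let the labels be arbitrary. On $\Omega$, apart from an event whose probability tends to zero, training stops after finitely many updates with every training example classified correctly. On each test pattern, the output potentials of the final network differ from those of the untrained network by $o(1)$, uniformly on $[0,t_0]$.
\end{theorem}

\subsection{Early and late readouts}

Non-spiking outputs are also common~\cite{Wunderlich,Nowotny}. Let $\varphi:[0,t_0]\to[-1,1]$ be Lipschitz with finitely many zeros, and set
\[
f(x)=m^{-1/2}\sum_jv_j\,\psi(T_j),\qquad\psi(T)=\int_0^{t_0}\varphi(t)\,\one\{T\le t\}\,dt.
\]
Reading the output voltage at time $t_0$ corresponds to $\varphi(t)=\alpha'(t_0-t)$. We assume $s_2<t_0$ for all patterns. Both layers are trained by gradient descent on $\sum_i\log(1+e^{-y_if(x_i)})$, with $0<\eta\le C^{-2}$. Let $f_\sigma$ be the network after $\lfloor\sigma\eps/(\eta\delta)\rfloor$ steps. In either case of~\eqref{e:beta}, define
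\begin{equation}\label{e:c}
c_\beta(x)=\frac12\int_0^{t_0}\varphi(t)\int\sgn\varphi(q)\,\big(|a_x(q)|^2|\varphi(q)|\big)^\beta\,\mu_{x,t}(dq)\,dt .
\end{equation}

\begin{theorem}\label{t:ode}
\leavevmode
\begin{itemize}
\item[(a)] Let $Z_i(0)=0$ and
\[
\frac{dZ_i}{d\sigma}=\frac1{1+e^{Y_i}},\qquad Y_i=y_if_0(x_i)+c_\beta(x_i)\,Z_i^{\beta}.
\]
For every $R$, $\int_0^R|y_if_\sigma(x_i)-Y_i(\sigma)|\,d\sigma\to0$ in probability. As $\sigma\to\infty$, the margin $Y_i$ tends to $+\infty$ if $c_\beta(x_i)>0$, and to $-\infty$ if $c_\beta(x_i)<0$.
\item[(b)] On a test pattern, $\sup_{\sigma\le R}|f_\sigma(x)-f_0(x)|\to0$ in probability. Whatever its label, the probability that $f_\sigma$ classifies it correctly tends to $1/2$.
\item[(c)] If $\varphi\ge0$, then $c_\beta(x)>0$ for every pattern.
\item[(d)] Consider the voltage readout at a time $t_0\ne2\rho$, and compress a pattern $x$ in time to $hx$. For all sufficiently small $h>0$, the sign of $c_\beta(hx)$ is that of $2\rho-t_0$.
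\end{itemize}
\end{theorem}

For $\beta=2/3$, the training time $\eta\nu$ is of order $m^{-1/4}$. The examples are thus memorised before the output layer has had time to learn.

The failure in (d) has a simple reading. At a late readout, a later hidden spike leaves a larger potential. The gradient therefore weakens the neurons that support the correct class, in order to delay them. The dominant effect of weakening them is to silence them.

\subsection{Large training sets}

The effect does not require the number of examples to stay fixed.

\begin{theorem}\label{t:many}
Let $\alpha$ be the alpha function. Draw the training patterns and a test pattern independently from a bounded density on $[0,X]^d$, with $d\ge2$ and $X<1$. Suppose that
\[
n\le m^{\kappa_1},\qquad C=m^{\kappa_2},\qquad0<\kappa_1<\kappa_2<\tfrac12-\kappa_1 .
\]
Then Theorems~\ref{t:only} and~\ref{t:law} hold for the test pattern and for each fixed $i$, with the data included in the randomness. If $t_0>X$ and $\kappa_2\ne1/4$, so does Theorem~\ref{t:ode}.
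\end{theorem}

In particular, let $\varphi\ge0$ and let $\kappa_1$ be any exponent below $1/4$. With $m^{\kappa_1}$ examples, training brings the expected training accuracy arbitrarily close to one while the test accuracy stays at chance. This happens even if all labels are equal.

\section{Discussion}

Spike-time backpropagation is usually pictured as a method that moves spikes and is occasionally disturbed by their disappearance. We have shown that in wide leaky networks the roles are reversed. The gradient selects the neurons to be weakened, and the output changes through jumps that the gradient does not see.

This suggests a principle for the loss shaping of~\cite{Nowotny}: deleting a spike should change the loss in the same direction as delaying it. For linear readouts in our limit, \eqref{e:c} is the exact form of this requirement. An integral of the output voltage against a smooth, positive, non-increasing weight has $\varphi\ge0$, as an integration by parts shows. The two integrated-voltage readouts that succeeded in~\cite{Nowotny} are of this type. Their networks are multi-spike and mostly recurrent, so this is an agreement with their experiments rather than a theorem about them.

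The results have a limited range. Theorems~\ref{t:first} and~\ref{t:ode} concern one hidden layer, two classes, fixed pulse times and plain gradient descent. We have not analysed Adam or penalties on silent neurons. The MNIST experiment of~\cite{Comsa} uses both, and has far more examples than hidden neurons, so its good test accuracy does not conflict with our results. We expect transfer between examples to begin when $n$ is of order $\delta/\eps\asymp\min(C,m^{1/4})$, but we have not proved that it does. If so, the clipping level is a regularisation parameter as well as a numerical safeguard. The dynamics at that scale, and in deeper networks, remain open.

\appendix
\section{Appendix}\label{s:proofs}

\subsection{Peaks}

Put $L=\sqrt d\,\max_{t\ge-\rho}|\tilde\alpha(t)|$. Then $|a_x(t)|\le L$, and $M_t$ is $L$-Lipschitz. For a pattern $x$, let $I_k=\{l:x(l)\le s_k\}$ and
\[
V_k(t)=\sum_{l\in I_k}w(l)\,\tilde\alpha(t-x(l)),\qquad t\in\mathbb R .
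\]
This function solves~\eqref{e:lif} and equals $V$ on $[s_k,s_{k+1}]$. If it has a critical point $q$ with positive value $P_k$, uniqueness for~\eqref{e:lif} gives
\begin{equation}\label{e:shape}
V_k(t)=P_k\,\tilde\alpha(t-q+\rho)/\alpha(\rho).
\end{equation}
Otherwise we set $P_k=0$. We call the functions $P_k(w)$ with $k\ge2$ the \emph{peaks} of $x$.

For $\gamma=1$ we have $V_k=(At-B)e^{-t}$, and $P_k>0$ exactly when $A>0$. For $\gamma>1$ we have $V_k=Ae^{-\gamma_1t}-Be^{-\gamma_2t}$ with $\gamma_1<\gamma_2$, and $P_k>0$ exactly when $A,B>0$. In both cases $A$ and $B$ are linear in $w$. So $\{P_k>0\}$ is an open convex cone, containing every non-negative $w$ that is non-zero on $I_k$. On this cone $q$ and $P_k$ are analytic and homogeneous of degrees zero and one. Moreover, $\partial P_k/\partial w(l)=\tilde\alpha(q-x(l))$ for $l\in I_k$.

Since $s_2-s_1<\rho$, the potential is monotone up to $s_2$. Hence $M_t$ always equals $0$, $V(t)$, some $V(s_k)$, or a peak whose time lies in its own interval $(s_k,s_{k+1})$.

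For $k\ge2$, prescribing $q$ confines $w$ to the hyperplane $V_k'(q)=0$, so $\mu_{x,t}$ has no atoms. Also, $\mu_{x,t}\ne0$ whenever $t>s_2$. Indeed, two different translates of $\tilde\alpha$ span the solutions of~\eqref{e:lif}. We can therefore place the peak of $V_2$ in $(s_2,\min(s_3,t))$ and give all later channels negative weights. This yields a non-empty open subset of $\mathcal S_{x,t}$.

\begin{lemma}\label{l:slope}
Let $|w-w_0|\le\theta/(4L)$ and $k\ge2$.
\begin{itemize}
\item[(i)] If $P_k(w)\ge\theta$ and $q(w)\ge s_k$, then $|P_k(w)-P_k(w_0)|\le L|w-w_0|$.
\item[(ii)] If $w$ fires in $(s_k,s_{k+1}]$, then $u=P_k(w)-\theta\ge0$, and
\[
2\theta u\le S^2\le2(\theta+u+2\gamma S)\,u,\qquad0\le q(w)-T\le S/\theta .
\]
In particular,
\begin{equation}\label{e:slope}
S^2\ge2\theta\big(|P_k(w_0)-\theta|-L|w-w_0|\big).
\end{equation}
\item[(iii)] If $w$ fires by time $s_2$, then $S\ge\theta\,\alpha'(s_2-s_1)/\alpha(s_2-s_1)>0$.
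\end{itemize}
\end{lemma}

\begin{proof}
(i) The supremum of $V_k$ over $[s_k-\rho,\infty)$ is $L$-Lipschitz in the weights, and at $w$ it equals $P_k(w)$. By~\eqref{e:shape}, $V_k(s_k-\rho)\le0$ at $w$. At $w_0$ the supremum is therefore at least $3\theta/4$, while the value at the endpoint is at most $\theta/4$. As $V_k$ tends to zero, the supremum is attained at a critical point and equals $P_k(w_0)$.

(ii) We have $V_k(T)=\theta$ and $V_k'(T)\ge0$, so there is a peak at some $q\ge T$. On $[T,q]$, equation~\eqref{e:lif} gives $\theta\le-V_k''\le\theta+u+2\gamma S$. Now integrate $-2V_k'V_k''$ and $-V_k''$ over this interval.

(iii) Here $S=\theta\alpha'(T-s_1)/\alpha(T-s_1)$, and $\alpha'/\alpha$ decreases on $(0,\rho)$.
\end{proof}

\begin{lemma}\label{l:distinct}
Let $P$ be a peak of $x$. Let $G$ be a linear form, another peak of $x$, or a peak of a pattern $x'$ whose onset is not a translate of that of $x$. Then $\{P=G>0\}$ has Lebesgue measure zero.
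\end{lemma}

\begin{proof}
Otherwise, by analyticity, $P=G$ on the intersection of their cones. Let $I$ be the channel set of $P$. At the coordinate vector of a channel $l'\in I$,
\begin{equation}\label{e:grad}
P=\alpha(\rho),\qquad\partial P/\partial w(l)=\tilde\alpha\big(\rho+x(l')-x(l)\big)\quad(l\in I).
\end{equation}
The set $I$ contains two channels with different times, so the gradient is not constant and $P$ is not linear.

Suppose that $G$ is a peak of $x'$ with channel set $I'$, where we allow $x'=x$. For positive weights, $G\le\alpha(\rho)\sum_{l\in I'}w(l)$. Letting $w$ tend to a coordinate vector gives $I\subseteq I'$, and by symmetry $I=I'$. This rules out another peak of $x$.

For $l,l'\in I$, put $\Delta=x(l')-x(l)$ and $\Delta'=x'(l')-x'(l)$. By~\eqref{e:grad}, $\tilde\alpha(\rho\pm\Delta)=\tilde\alpha(\rho\pm\Delta')$ for both signs. If $\Delta\ne\Delta'$, unimodality forces them to have opposite signs, say $\Delta>0>\Delta'$. The energy $\tilde\alpha'^2+\tilde\alpha^2$ strictly decreases, so $\tilde\alpha$ passes each positive level below its maximum more slowly on the way down than on the way up. The equation with plus signs thus gives $\Delta>|\Delta'|$, and the other gives $|\Delta'|>\Delta$. Hence $\Delta=\Delta'$, and $x-x'$ is constant on $I$. Both onsets lie in $I$, which is a contradiction.
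\end{proof}

\begin{lemma}\label{l:shell}
Let $G$ be measurable and positively homogeneous of degree one. Let $h$ be a measurable function from the unit sphere to $[0,\theta/2]$. Then the initial weights satisfy
\[
\Pr\big(|G(w)-\theta|\le h(w/|w|)\big)\le\frac{4\sup\Psi}{\theta}\int h(\omega)\,d\omega .
\]
\end{lemma}

\begin{proof}
The pair $(\log|w|,\omega)$ has density $\Psi(w)$, which is bounded. For given $\omega$, the event confines $\log|w|$ to an interval of length $\log\frac{\theta+h}{\theta-h}\le4h/\theta$.
\end{proof}

\subsection{The trajectory of one neuron}

We drop the index $j$. For use in Theorem~\ref{t:many}, we allow arbitrary extra terms in~\eqref{e:update}, of total length $o(\delta)$ over the run. Set $K=L(2nLR+1)+1$.

Fix a time $t$, a training or test pattern $x$, and $0<r<\theta/4$. Let $\mathcal G$ be the finite family consisting of the peaks and the forms $V(s_k)$ of $x$ and of all training patterns, together with the form $V(t)$ of $x$. A neuron is \emph{near} $G$ if $|G(w_0)-\theta|\le K\delta$. It is \emph{exceptional} in either of two cases:
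\begin{itemize}
\item It is near some $G\in\mathcal G$, another member satisfies $|G'(w_0)-\theta|\le r$, and at least one of $G,G'$ is a training peak.
\item It is near a training peak with time $q$, and either $\max(|w_0|,|q|)>1/r$, or $q$ is within $r$ of an input time, of $t$, or of a zero of $\varphi$.
\end{itemize}
Each case confines $w_0/|w_0|$ to a set that decreases to a null set as $r\downarrow0$. In the first case this set is $\{G>0,\ |G'-G|\le4rG/\theta\}$, and Lemma~\ref{l:distinct} applies. In the second, $q$ depends only on the direction, and $|w_0|>1/r$ forces the peak of the unit vector into $(0,2\theta r]$. By Lemma~\ref{l:shell},
\begin{equation}\label{e:exc}
\lim_{r\downarrow0}\limsup_{m\to\infty}\delta^{-1}\Pr(\text{exceptional})=0 .
\end{equation}
Below, $O(\cdot)$ and $o(\cdot)$ may depend on $r$. They are uniform over runs, steps and non-exceptional neurons.

\begin{lemma}\label{l:traj}
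Exclude the exceptional initial weights, and a further set of probability $o(\delta)$. Then $\one\{T(w_\nu,x)\le t\}$ is constant along every admissible run, unless $x=x_i$ for some $i$ and $w_0$ satisfies~\eqref{e:graze}.

In that case, let $P$ be the peak attaining $M_t(w_0)$, let $q$ be its initial time, and put $u_\nu=P(w_\nu)-\theta$. Then $u_\nu=O(\delta)$, its increments are $o(\delta)$, and the indicator equals $\one\{u_\nu\ge0\}$. When $u_\nu\ge0$, the spike time is $q+o(1)$. Moreover,
\begin{equation}\label{e:rec}
u_{\nu+1}=u_\nu+(1+o(1))\,\one\{u_\nu\ge0\}\,\frac{e_{i\nu}\,|a_x(q)|^2}{\Gamma'(u_\nu)}+\xi_\nu,\qquad\sum_\nu|\xi_\nu|=o(\delta).
\end{equation}
\end{lemma}

\begin{proof}
Every step has length $O(C\max_i\lambda_{i\nu})+o(\delta)=o(\delta)$.

\emph{Neurons near no training peak.} As long as $|w_\nu-w_0|\le(K-1)\delta/L$, Lemma~\ref{l:slope} gives $S^2\ge2\theta\delta$ on all training patterns. By~\eqref{e:gamma}, every denominator in~\eqref{e:update} is then at least $\eps/\delta$. The steps thus have total length at most $2nLR\delta+o(\delta)$, and by induction the bound on $|w_\nu-w_0|$ holds throughout.

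The indicator can therefore change only if the neuron is near the member of $\mathcal G$ that attains $M_t(w_0)$. As the neuron is not exceptional, all training peaks then differ from $\theta$ by more than $r$. By Lemma~\ref{l:slope} all slopes are bounded below, so the displacement is $O(\eps)+o(\delta)=o(\delta)$. A change now requires $|M_t(w_0)-\theta|=o(\delta)$, which has probability $o(\delta)$ by Lemma~\ref{l:shell}.

\emph{Neurons near a peak $P=P_k$ of $x_i$.} All other members of $\mathcal G$ differ from $\theta$ by more than $r$. Also, $w_0$ lies in a compact subset of $\{P>0\}$ that does not depend on $m$. Put $q=q(w_0)$ and $u=P-\theta$. We follow the run while $|w_\nu-w_0|\le\sqrt\delta$.

Call a term of~\eqref{e:update} \emph{singular} if it comes from a spike on $x_i$ in $(s_k,s_{k+1}]$. By Lemma~\ref{l:slope}, all other terms have total length $o(\delta)$. In a singular term $u=o(1)$, so Lemma~\ref{l:slope}(ii) gives
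\begin{equation}\label{e:local}
S=(1+o(1))\sqrt{2\theta u},\qquad T=q+o(1).
\end{equation}
Such a term can only occur if $q\in(s_k,s_{k+1})$ and $M_{s_k}(w_0)<\theta-r$ on $x_i$. Here we use that $q$ is separated from the input times, and that $M_{s_k}$ is zero or another member of $\mathcal G$. If these two conditions hold, we call the peak \emph{live}. For a live peak, the term of $x_i$ is singular exactly when $u_\nu\ge0$. For any other peak the displacement is $o(\delta)$.

Let the peak be live. Near $w_0$ we have $\nabla P(w)=a_{x_i}(q(w))$, and $|a_{x_i}(q)|\ge P(w_0)/|w_0|\ge\theta r/2$. The mean value theorem and~\eqref{e:local} give~\eqref{e:rec}. The singular terms with $u_\nu\ge\delta$ have total length $O(\delta)$, as in the first case, and there are none with $u_\nu<0$. Since single steps are $o(\delta)$, it follows that $u_\nu=O(\delta)$.

To control the other directions, let $\pi(w)$ be the point where the gradient line of $P$ through $w$ meets $\{P=\theta\}$. By compactness, $(\pi,P)$ is a smooth chart near $w_0$, with uniform bounds on its derivatives and those of its inverse. Since $q(w)-T\le S/\theta$, a singular term has the form
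\[
g_\nu\nabla P(w_\nu)+O(\lambda_{i\nu}),\qquad|g_\nu|\le2C\lambda_{i\nu}.
\]
As $\pi$ is constant along $\nabla P$, this term changes $\pi$ by $O(\lambda_{i\nu}+g_\nu^2)=O(\lambda_{i\nu})$. So $\pi$ moves by $o(\delta)$ in total, and $|w_\nu-w_0|=O(\delta)$. In particular, the run never leaves the ball of radius $\sqrt\delta$.

Whether or not the peak is live, the indicator can now change only if $M_t(w_0)=\theta+O(\delta)$ on $x$. This maximum must be attained by $P$. Hence $x=x_i$, the peak is live, $q<t-r$, and the direction of $w_0$ lies in $\mathcal S_{x,t}$. If $u_\nu\ge0$, the neuron fires by time $t$. If $u_\nu<0$ and it still fires by time $t$, then another member of $\mathcal G$ attains $M_t(w_\nu)=\theta+O(\delta)$. By linearity or Lemma~\ref{l:slope}(i), that member is $\theta+O(\delta)$ at $w_0$ too, which is impossible. So the indicator is $\one\{u_\nu\ge0\}$.

Finally, if $u_0<0$, only non-singular terms can bring $u$ up to zero. This requires $|u_0|=o(\delta)$, which has probability $o(\delta)$. The remaining neurons satisfy~\eqref{e:graze}.
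\end{proof}

\begin{lemma}\label{l:sink}
Let $0\le u_0\le K\delta$. Let $b_\nu\ge0$ satisfy $b_\nu=O(\delta/C^2)$ and $\sum_\nu b_\nu=O(\eps)$. Suppose that
\[
u_{\nu+1}=u_\nu-(1+o(1))\,\one\{u_\nu\ge0\}\,b_\nu/\Gamma'(u_\nu)+\xi_\nu,\qquad\sum_\nu|\xi_\nu|=o(\delta).
\]
Then, with $\bar b_\nu=\sum_{\nu'<\nu}b_{\nu'}$,
\[
\sum_\nu b_\nu\,\big|\one\{u_\nu\ge0\}-\one\{\Gamma(u_0)\ge\bar b_\nu\}\big|=o(\eps).
\]
\end{lemma}

\begin{proof}
Each $b_\nu$ is $o(\eps)$, each increment of $u$ is $o(\delta)$, and $u_\nu\le(K+1)\delta$. Fix $0<\zeta<1/2$, and let $\nu_1$ be the first step, if any, with $u_\nu<\zeta\delta$.

Before $\nu_1$, the derivative $\Gamma'$ is $O(\eps/\delta)$ and varies by a factor $1+o(1)$ over each step. Summing the increments of $\Gamma(u_\nu)$ gives
\[
\Gamma(u_\nu)=\Gamma(u_0)-\bar b_\nu+o(\eps)\qquad(\nu\le\nu_1).
\]
Since $\Gamma(\zeta\delta)\ge\zeta^{3/2}\eps$, both indicators equal one before $\nu_1$.

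At $\nu_1$ we have $\Gamma(u_0)-\bar b_{\nu_1}\le\zeta\eps+o(\eps)$. From then on, the second indicator equals one only on steps whose $b_\nu$ sum to at most $\zeta\eps+o(\eps)$.

From $\nu_1$ onwards we also have $u_\nu\le\delta$. By~\eqref{e:gamma}, each step with $u_\nu\ge0$ contributes a decrease of at least $b_\nu\delta/(2\eps)$. Just before the last of these steps $u$ is still non-negative, so the decreases sum to at most $\zeta\delta+o(\delta)$. Their $b_\nu$ therefore sum to at most $2\zeta\eps+o(\eps)$. As $\zeta$ was arbitrary, the lemma follows.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{t:only}]
The sets excluded in Lemma~\ref{l:traj} do not depend on the run. Count the neurons that start in them, divide by $m\delta$, and take expectations. Then let $m\to\infty$ and $r\downarrow0$, using~\eqref{e:exc}. A neuron satisfying~\eqref{e:graze} initially fires by time $t$, so it cannot contribute to $N^+$.

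The first part of the proof of Lemma~\ref{l:traj} also shows that any neuron whose indicator changes is near some member of $\mathcal G$. By Lemma~\ref{l:shell}, all expectations are thus bounded independently of $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:law}]
By Lemma~\ref{l:traj} and~\eqref{e:exc}, we need only consider non-exceptional neurons satisfying~\eqref{e:graze}. Their singular spikes occur at $q+o(1)$, away from the zeros of $\varphi$. So the main term in~\eqref{e:rec} is either zero or has the sign of $y_iv_j\varphi(q)$.

If this sign is positive, the neuron keeps its spike unless $u_0=o(\delta)$, which has probability $o(\delta)$. If it is negative, losing the spike adds $\sgn\varphi(q)/(m\delta)$ to $y_iF_{x_i,\nu}(t)$. This proves the last assertion of the theorem.

Now let $t<p$ and let the sign be negative. The value $|\varphi_{i\nu}(q)|$ is bounded below, so $\varphi_{i\nu}(T)=(1+o(1))\varphi_{i\nu}(q)$. Lemma~\ref{l:sink} applies with $b_\nu=|a_{x_i}(q)|^2\lambda_{i\nu}|\varphi_{i\nu}(q)|$, which is comparable to $\lambda_{i\nu}$. In the weighted discrepancy we may therefore replace $y_iF_{x_i,\nu}(t)$ by
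\begin{equation}\label{e:pred}
\frac1{m\delta}\sum_j\sgn\varphi(q_j)\,\one\{y_iv_j\varphi(q_j)<0\}\,\one\{u_{j,0}<\delta z_\nu(q_j)\}.
\end{equation}
The sum is over all neurons satisfying~\eqref{e:graze}, and
\[
z_\nu(q)=\delta^{-1}\Gamma^{-1}\big(|a_{x_i}(q)|^2|E_{i\nu}(q)|\big)\le\max(1,L^2R)\le K.
\]

Fix an interval $J$, a number $z\in[0,K]$ and a sign. Count the neurons in this sum with $q_j\in J$, $u_{j,0}<\delta z$ and $v_j$ of that sign, and divide by $m\delta$. By~\eqref{e:mu}, the mean tends to $\frac12z\,\mu_{x_i,t}(J)$. The variance is $O(1/(m\delta))$.

The functions $E_{i\nu}/\eps$ have a common Lipschitz constant on $[0,t]$. By concavity and~\eqref{e:gamma}, the map $z\mapsto\Gamma^{-1}(\eps z)/\delta$ has modulus of continuity $\max(z,z^{2/3})$. The functions $z_\nu$ are hence equicontinuous over all runs and all $m$. Their subgraphs can be enclosed, to any prescribed accuracy, between unions of rectangles from one finite grid that includes the zeros of $\varphi$. It follows that the difference between~\eqref{e:pred} and $D_{i\nu}(t)$ vanishes uniformly.
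\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:first}]
Put $H_{x,\nu}(t)=m^{-1/2}\sum_jv_j\alpha(t-T(w_{j,\nu},x))$, using the initial signs. Then
\begin{equation}\label{e:conv}
H_{x,\nu}(t)-H_{x,0}(t)=\int_0^t\alpha'(t-t')\,F_{x,\nu}(t')\,dt'.
\end{equation}
Independence of the signs gives $\E H_{x,0}'(t)^2\le1$, and hence $\E\sup_{[0,t]}H_{x,0}^2\le t^2$. This proves the bound on $\Pr(\Omega)$. It also shows that the initial potentials are bounded in probability.

Fix $R\ge2$, and follow the run as long as $\sum_\nu\lambda_{i\nu}\le R\eps$ for all $i$. At an update on $x_i$, we define $\lambda_{i\nu}=\lambda^++\lambda^-$, where
\[
\lambda^\pm=\frac{\eta\delta}{1+e^{o_{-y}-o_y}}\cdot\frac{\one\{o_\pm<t_0\}}{\max(U_\pm'(o_\pm),1/C)} .
\]
Then $\lambda_{i\nu}\le\delta/C^2$, and the chain rule gives
\[
e_{ij\nu}=y_i\sum_\pm\lambda^\pm v_j^\pm\,\alpha'(o_\pm-T_j)\,\one\{T_j<o_\pm\}.
\]
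An output weight changes by at most $\alpha(\rho)\lambda_{i\nu}$ per update. Thus $v_j^\pm=v_j+O(\eps)$ and
\[
U_\pm(t)=v_{\rm p}\alpha(t-p)\pm H_{x,\nu}(t)+O(\eps/\delta).
\]
In particular, at least one output fires before $t_0$. If both $o_\pm$ exceed $p$ at every update, the run is coherent with the constant profile $\varphi=\alpha'(t_0)>0$.

We verify this last condition by induction. Suppose that the run is coherent so far. By Theorem~\ref{t:law} and~\eqref{e:conv}, $y_i(H_{x_i,\nu}-H_{x_i,0})\ge-o(1)$ on $[0,t_0]$. This holds on a single event, independent of the run, whose probability tends to one. On $\Omega$, the wrong output therefore does not fire by time $p$. An update requires $o_y\ge o_{-y}$, so the next update is coherent too.

At each update the loss derivative is at least $1/2$, and output slopes are at most $v_{\rm p}+2\sqrt m$. So $\lambda_{i\nu}$ is bounded below by a positive number that does not depend on the step. If training does not stop within the run we follow, some example has $\sum_\nu\lambda_{i\nu}\ge(R-o(1))\eps$. By Theorem~\ref{t:law}, there is then an update on this example at which
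\[
\sum_{\nu'<\nu}\lambda_{i\nu'}\ge R\eps/2\qquad\text{and}\qquad\int_0^p|y_iF_{x_i,\nu}-D_{i\nu}|\,dt=o(1).
\]
At this update, $E_{i\nu}\ge\alpha'(t_0)R\eps/2$ on $[0,p)$. Since $\mu_{x_i,t}\ne0$ for $s_2<t<p$, \eqref{e:gamma} gives $\int_0^pD_{i\nu}\ge cR^{2/3}$, with $c>0$ independent of $R$ and $m$. By~\eqref{e:conv} and the last assertion of Theorem~\ref{t:law},
\[
y_iH_{x_i,\nu}(t)\ge\alpha'(t_0)\,cR^{2/3}-\sup_{[0,t_0]}|H_{x_i,0}|-o(1)\qquad(p\le t\le t_0).
\]
For large $R$, the right side exceeds one for all $i$, with probability as close to one as we wish. The correct output then fires strictly first, so no update could have occurred. Training therefore stops within an admissible run. Theorem~\ref{t:only}(a) and~\eqref{e:conv} give the claim about test patterns.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:ode}]
Put $\lambda_{i\nu}=\eta\delta/(1+e^{y_if(x_i)})$. For $\sigma\le R$ these numbers sum to at most $R\eps$. Each output weight changes by $O(n\eps)$, which changes $f$ by $O(n\eps/\delta)=o(1)$. The run is coherent with $p=t_0$ and all profiles equal to $\varphi$ on $[0,t_0)$. Moreover,
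\[
f_\sigma(x)-f_0(x)=\int_0^{t_0}\varphi(t)\,F_{x,\nu}(t)\,dt+o(1).
\]

(a) By Theorem~\ref{t:only}, $\sup_{\sigma\le R}|f_\sigma(x_i)|$ is bounded in probability. So the weights $\lambda_{i\nu}$ are comparable to $\eta\delta$. Let $\hat Z(\sigma)=\eps^{-1}\sum_{\nu'<\nu}\lambda_{i\nu'}$. Theorem~\ref{t:law} and~\eqref{e:beta} give, in probability,
\[
\int_0^R\big|y_if_\sigma(x_i)-y_if_0(x_i)-c_\beta(x_i)\hat Z(\sigma)^\beta\big|\,d\sigma\to0 .
\]
Let $\Phi(Z)=\int_0^Z\big(1+\exp(y_if_0(x_i)+c_\beta(x_i)z^\beta)\big)\,dz$. Each step advances $\sigma$ by $\eta\delta/\eps\le1/C$. Summing the increments of $\Phi(\hat Z)$ yields $\Phi(\hat Z(\sigma))=\sigma+o(1)$, uniformly on $[0,R]$. The differential equation is equivalent to $\Phi(Z_i)=\sigma$. Since $\Phi'\ge1$, we get $\hat Z-Z_i\to0$. As $\Phi$ is finite everywhere, $Z_i\to\infty$ when $\sigma\to\infty$.

(b) The first claim follows from Theorem~\ref{t:only}(a). The initial spike time has positive density on $(s_1,s_2)$, where $\psi$ is not identically zero. So $f_0(x)$ converges in law to a centred Gaussian with positive variance, which gives the second claim.

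(c) The integrand in~\eqref{e:c} is non-negative. For $t>s_2$, the measure $\mu_{x,t}$ is non-zero and gives no mass to the zeros of $\varphi$.

(d) For $t_0\le\rho$, apply (c). Otherwise, let $W(\omega)$ be the sum of the coordinates of $\omega$ over the $d'$ channels that fire. As $h\to0$, the potential converges uniformly to $W\alpha$. Its derivative converges uniformly away from time zero. We apply dominated convergence in~\eqref{e:mu}, with three cases.

If $W<0$, then $M_t(\omega)\to0$ and the factor $\Psi$ tends to zero. If $W>0$ and $t<\rho$, the maximum is eventually attained only at $t$, so $\omega\notin\mathcal S_{hx,t}$. If $W>0$ and $t>\rho$, then eventually $\omega\in\mathcal S_{hx,t}$, with $q\to\rho$ and $M_t\to W\alpha(\rho)$.

Hence $\mu_{hx,t}$ tends to zero for $t<\rho$. For $t>\rho$, it tends to an atom at $\rho$ whose mass $\mu_0>0$ does not depend on $t$. Therefore
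\[
c_\beta(hx)\to\frac{\mu_0}2\,\big(d'\alpha(\rho)^2|\alpha'(t_0-\rho)|\big)^\beta\,\alpha(t_0-\rho)\,\sgn\alpha'(t_0-\rho),
\]
and this has the sign of $2\rho-t_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:many}]
Let $x$ be $x_i$ or the test pattern, and let $\mathcal G$ now contain only the functions belonging to $x$. We show that the other examples can be treated as the extra terms allowed in Lemma~\ref{l:traj}.

\emph{Independent patterns rarely share a level.} Let $G\in\mathcal G$, let $P'$ be a peak of an independent pattern, and let $\omega$ be uniform on the sphere. We claim that, for every $0<\chi<1$,
\begin{equation}\label{e:pair}
\Pr\big(G(\omega),P'(\omega)>0,\ |\log G(\omega)-\log P'(\omega)|\le r\big)=O(r^\chi).
\end{equation}
By a union bound, we may fix the channels that enter the formula of each function. A peak with channel set $I$ equals $Ae^{-1-B/A}$, where $A=\sum_I\omega(l)e^{x(l)}$ and $B=\sum_I\omega(l)x(l)e^{x(l)}$. For $l\in I$,
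\[
\frac{\partial\log G}{\partial x(l)}=\frac{\omega(l)e^{x(l)}}{A^2}\sum_{l'\in I\setminus\{l\}}\omega(l')e^{x(l')}\big(x(l')-x(l)\big).
\]
For $G=V(t')$, with $t'$ equal to $t$ or to the time of a later channel, the derivative is instead $-\omega(l)\tilde\alpha'(t'-x(l))/G$.

In both cases, the domain of $\log G$ as a function of $x(l)$ consists of at most two intervals of monotonicity. As $A$ and $V(t')$ are bounded, the derivative has absolute value at least $Q=c\,|\omega(l)|\,|Y|$. Here $Y$ is the displayed sum in the first case and $1-t'+x(l)$ in the second. The sum is a linear form in the other coordinates of $\omega$, with a coefficient of size at least $|x(l')-x(l)|$. Writing $\omega$ as a normalised Gaussian vector and using the bounded density of $x$, we get $\E Q^{-\chi}<\infty$.

Define $Q'$ in the same way for $P'$. Given all variables except $x(l)$, the values of $x(l)$ for which the event in~\eqref{e:pair} holds and $Q\ge Q'$ have measure at most $4r/Q'$. This part of the event has probability at most $\E\min(1,cr/Q')=O(r^\chi)$. The part with $Q'\ge Q$ is symmetric, which proves~\eqref{e:pair}.

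\emph{The effect of the other examples.} Because of clipping, no neuron travels further than $\Delta_0=2LRn\eps C$. The assumptions on $\kappa_1$ and $\kappa_2$ give $n\eps=o(\delta)$, and $\Delta_0^{1+\chi}=o(\delta)$ for some $\chi\in(1/2,1)$.

Let $\Delta\le\Delta_0$ be the total length of the terms that a neuron receives from patterns other than $x$. Take $K$ as for $n=1$. If $|G(w_0)-\theta|>K\delta+L\Delta$ for all $G\in\mathcal G$, the induction at the start of Lemma~\ref{l:traj} shows that the indicator never changes. Such a neuron does not appear in~\eqref{e:pred} either.

Otherwise, some $G\in\mathcal G$ has $|G(w_0)-\theta|\le K\delta+L\Delta=O(\Delta_0)$. For each other pattern $x_{i'}$, let $r_{i'}$ be the minimum of $1$ and of $|\log(P'/G)|$ over its positive peaks $P'$. This depends on $w_0$ only through its direction. If $r_{i'}>c'\Delta_0$ for a large constant $c'$, Lemma~\ref{l:slope} bounds all slopes on $x_{i'}$ below by a constant times $\sqrt{r_{i'}}$. Hence
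\[
\Delta\le\Delta_G:=c\,\eps\sum_{i'}\big(C\,\one\{r_{i'}\le c'\Delta_0\}+r_{i'}^{-1/2}\big).
\]
We set $\Delta_G=0$ where $G\le0$. By~\eqref{e:pair}, the mean of $\Delta_G$ over the data and the sphere is $O(\Delta_0^{1+\chi}+n\eps)=o(\delta)$.

Choose $\zeta\to0$ so slowly that this mean is $o(\zeta\delta)$. By Lemma~\ref{l:shell}, the event
\[
\Delta_G>\zeta\delta,\qquad|G(w_0)-\theta|\le K\delta+L\min(\Delta_G,\Delta_0)
\]
has probability $o(\delta)$. It does not depend on the run, so we add it to the exceptional set. Every remaining neuron that matters receives extra terms of total length at most $\zeta\delta$.

The proofs of Theorems~\ref{t:only} and~\ref{t:law} now apply, conditionally on $x$, with one training pattern or none. The bounds from Lemma~\ref{l:shell} do not depend on $x$, so we can average over $x$ by dominated convergence. The proof of Theorem~\ref{t:ode} treats one pattern at a time and uses the others only through $n\eps=o(\delta)$, so it applies as well.
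\end{proof}

\end{document}
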